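\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pfam}{\mathcal{P}}
\newcommand{\Reg}{\E\left[{\rm Regret}(T,\pi^{\rm TS})\right]}

\title{Thompson Sampling Nearly Matches Optimal Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for every convex family of models and every prior, Thompson sampling nearly satisfies the regret bound of an algorithm that runs optimally designed experiments and discards poor actions. The classical information-theoretic bound multiplies an information ratio by an entropy. Ours is governed by the number of samples that a fixed design needs to estimate rewards on sets of near-optimal actions. The metric entropy $h$ of the family enters only through factors $\exp(O(\sqrt{\log h}))$. The proof follows a sequence of learning targets, each a compression of the one before. For linear bandits with arbitrary priors it gives Gaussian-width bounds, which can improve on entropy bounds by a power of the dimension.
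\end{abstract}

\section{Introduction}

This paper concerns a decision-maker who acts repeatedly in an unknown system and sees only the outcomes of the actions she takes. Two very different strategies are in common use. The first is {\it experimental design}: she plans an efficient experiment for the actions still in contention, runs it, discards the actions that look poor, and repeats. The second is {\it Thompson sampling}: she picks each action with the posterior probability that it is the best one.

The two strategies come with different theories. For the first, regret analysis reduces to ordinary statistics. Each experiment is fixed in advance, so any estimator and any error bound for independent data can be used. For the second, the main general tool is the bound $\sqrt{\Gamma H(A^*)T}$ of \citet{russo2016}. Here $\Gamma$ bounds the {\it information ratio}, $H(A^*)$ is the entropy of the optimal action, and $T$ is the horizon.

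Russo and Van Roy argued that Thompson sampling makes good use of whatever structure a problem has, without being tailored to it. Their bound supports this view in several settings, but it is a product of two quantities that are controlled separately. The product can be far too large when the expensive bits are few and the numerous bits are cheap. Later work has repaired this one setting at a time, by finding a better notion of entropy or a better quantity to learn about. This leaves a general question. If rewards can be estimated efficiently by {\it some} planned experiment, does Thompson sampling inherit that efficiency?

We prove that it does, up to subpolynomial factors, for every convex family of models and every prior, provided that each set of contending actions can be assessed by experimenting within that set. The algorithm is unmodified and is told nothing about the experiments. Bounding its regret thus becomes a problem of fixed-design estimation, in which there is no prior and no adaptively collected data.

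\subsection{Preview of Results}

A model $p$ gives each action $a\in\A$ an outcome distribution $p_a$ on a set $\Y$ and a mean reward $r_p(a)\in[0,1]$. The true model $p^*$ is drawn from a prior on a convex family $\Pfam$. For $B\subset\A$, let $N(B,\epsilon)$ be the least $n$ for which there are fixed actions $a_1,\ldots,a_n\in B$, and an estimator $\hat r$ based on their outcomes, such that
\begin{equation}\label{eq:design}
\E\max_{a\in B}|\hat r(a)-r_p(a)|\le\epsilon\qquad\text{under every }p\in\Pfam .
\end{equation}
Put $\overline N(S,\epsilon)=\max_{B\subset S}N(B,\epsilon)$. Let $\A_p(\Delta)$ be the set of actions within $\Delta$ of optimal under $p$, and let $\Delta_k=2^{-k}$.

Consider an elimination algorithm that, in phase $k$, repeats the best design for the surviving actions $O(\log T)$ times. The usual analysis bounds its regret under $p$ by a constant times
\[
1+\sum_k\Delta_k\min\left\{T,\ \overline N\big(\A_p(\Delta_k),\Delta_k/32\big)\log T\right\}.
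\]
The sum is over those $k<\log_2T$ for which $\A_p(\Delta_k)$ has more than one element. Our main result implies that the expected regret of Thompson sampling is at most
\begin{equation}\label{eq:preview}
\Lambda+24\,\E\sum_k\Delta_k\min\left\{T,\ \Lambda\Big(1+\overline N\big(\A_{p^*}(\Delta_k),\Delta_k/\kappa\big)\Big)\right\},
\end{equation}
with the same range of summation. Up to constants, $\kappa=e^{O(\sqrt{\log h})}$ and $\Lambda=e^{O(\sqrt{\log h})}\log^4T$. Here $h$ is the metric entropy of the set of mean-reward vectors, or $T\log|\Y|$ if that is smaller.

Suppose that the bound on $\overline N$ is polynomial in $1/\epsilon$. For a $d$-dimensional family, the loss relative to elimination is then $d^{o(1)}{\rm polylog}(T)$. For binary outcomes it is $T^{o(1)}$, however large the family and the action set are. The bound also depends on the prior, since it averages over $p^*$ a quantity that involves only the near-optimal actions.

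For linear bandits, \eqref{eq:preview} replaces $\sqrt{d\log|\A|}$ by a Gaussian width. As an example, suppose that a route consists of $m$ legs, that leg $l$ offers $n_l$ options, and that only the total reward is seen. Up to the factors above, we obtain regret $\sum_l\sqrt{n_lT}$ under every prior. With one leg of $m^2$ options and the rest binary, this is of order $m\sqrt T$, which no algorithm can improve in the worst case. The entropy bound is of order $m^{3/2}\sqrt T$ when the optimal route is uniformly distributed.

The result has limits. It concerns Bayesian regret, and it compares Thompson sampling with fixed designs rather than with all algorithms. Appendix \ref{sec:examples} shows that \eqref{eq:preview} fails if we drop convexity, drop the maximum over subsets, or ask the design only to find a good action.

\subsection{Related Work}

The closest work is the information-ratio analysis of \citet{russo2016} and its refinements. \citet{dong2018}, \citet{russo2022} and \citet{arumugam2021} use rate--distortion theory to replace $A^*$ by a coarser learning target. We take the idea of such a target from them. \citet{lattimore2019}, \citet{zimmert2019} and \citet{bubeck2020} replace Shannon entropy by potentials suited to particular problems. \citet{gouverneur2024} apply chaining to a two-step variant of Thompson sampling. Our analysis needs no target or potential chosen for the problem. It builds targets along the trajectory, and uses slow learning about one target as evidence that a shorter one exists.

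\citet{russo2014} showed that confidence-bound analyses transfer to Thompson sampling. That transfer needs confidence bounds that hold for adaptively chosen actions, and such bounds can be much wider than fixed-design bounds \citep{lattimore2023}. For this reason, many sharp frequentist guarantees are proved for elimination algorithms \citep{evendar2006,soare2014,lattimore2020}. Gaussian-width bounds of this type are due to \citet{katz2020} and \citet{wagenmaker2021}. Their designs may also use actions known to be suboptimal, which Thompson sampling does not do. We know of no earlier general transfer from fixed designs to Thompson sampling.

The decision-estimation coefficient gives general upper and lower bounds for interactive learning, separated by an estimation complexity \citep{foster2021,chen2024}. The role of convexity in relating that coefficient to the information ratio was identified by \citet{foster2022}. Sharper statements about Thompson sampling are known for special priors. \citet{zhu2026} treat Gaussian priors in linear bandits, and \citet{sellke2026} compare its mistakes with those of any policy when arms are independent.

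Two further ingredients of our proof are standard. Proposition \ref{prop:design} is the rate--distortion form of Fano's method; see \citet{scarlett2019} for a survey of that method. The reweighting in Lemma \ref{lem:boost} is boosting \citep{freund1997}.

\section{Problem Formulation}

The action set $\A$ and the outcome set $\Y$ are finite. Both may be arbitrarily large, and finiteness of $\Y$ serves to avoid questions of measurability. A known function $R:\Y\to[0,1]$ assigns rewards to outcomes. A model $p=(p_a)_{a\in\A}$ is a list of distributions on $\Y$, with mean rewards $r_p(a)=\sum_yp_a(y)R(y)$.

The true model $p^*$ is drawn from a prior on a family $\Pfam$. We write $r^*=r_{p^*}$ and let $A^*$ maximize $r^*$, with ties broken by a fixed rule. The history before period $t$ is $\F_t=(A_1,Y_1,\ldots,A_{t-1},Y_{t-1})$. A policy $\pi$ draws $A_t$, using fresh randomness, from a distribution $\pi_t$ determined by $\F_t$. The outcome $Y_t$ is then drawn from $p^*_{A_t}$. Expected regret is
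\[
\E\left[{\rm Regret}(T,\pi)\right]=\sum_{t=1}^T\E\left[r^*(A^*)-r^*(A_t)\right].
\]
For $f:\A\to\mathbb R$ and $B\subset\A$, let $\|f\|_B=\max_{a\in B}|f(a)|$, with $\|f\|_\emptyset=0$.

\begin{assumption}\label{as:convex}
The family $\Pfam$ is convex.
\end{assumption}

This assumption is in force throughout, and it places no restriction on the prior. It holds for the family of all models, for all models with linear mean rewards, and for semi-bandits with arbitrary joint distributions. Any other family can be replaced by its convex hull. We use convexity in one way: a conditional expectation of $p^*$ again belongs to $\Pfam$.

\section{Basic Relations in Information Theory}

We write $H$ for entropy, $I$ for mutual information and $D$ for Kullback--Leibler divergence. Logarithms are natural unless a base is shown. The following facts are standard \citep{gray2011}.

\begin{fact}[Chain rule]\label{f:chain}
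$I(Z;X_1,\ldots,X_n\mid W)=\sum_iI(Z;X_i\mid W,X_1,\ldots,X_{i-1})$.
\end{fact}

\begin{fact}[Data processing]\label{f:dp}
If $Z$ and $X$ are independent given $(V,W)$, then $I(Z;X\mid W)\le I(Z;V\mid W)$ and $I(Z;V\mid W,X)\le I(Z;V\mid W)$.
\end{fact}

\begin{fact}[Subadditivity]\label{f:sub}
If $X_1,\ldots,X_n$ are independent given $V$, then $I(V;X_1,\ldots,X_n)\le\sum_iI(V;X_i)$.
\end{fact}

\begin{fact}[Pinsker's inequality]\label{f:pinsker}
Given $W$, let $Z'$ have the same distribution as $Z$ and be independent of $V$. Then the laws of $(W,V,Z)$ and $(W,V,Z')$ are within $\sqrt{I(V;Z\mid W)/2}$ in total variation.
\end{fact}

For a distribution $\nu$ on $\Pfam$, let
\[
I_\nu(a)=\E_{p\sim\nu}\,D\big(p_a\,\|\,\E_{q\sim\nu}\,q_a\big).
\]
This is the mutual information between $p\sim\nu$ and one outcome of action $a$.

\section{Thompson Sampling}

Thompson sampling is the policy with $\pi^{\rm TS}_t(a)=\Prob(A^*=a\mid\F_t)$. It can be run by drawing a model from the posterior and playing the best action of that model. We need only the following consequence of the definition.

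\begin{fact}[Matching]\label{f:match}
Under Thompson sampling, if a function $f:\A\to\mathbb R$ is determined by $\F_t$, then $\E[f(A^*)\mid\F_t]=\E[f(A_t)\mid\F_t]$.
\end{fact}

In particular, a set of actions that the algorithm is unlikely to play in period $t$ is unlikely to contain $A^*$. The analysis can therefore set those actions aside.

\section{The Compression Ratio and a General Regret Bound}

Our bound is stated in terms of the ratio between the information needed to describe the rewards on a set and the information that one action in the set can supply.

\begin{defn}\label{def:ratio}
For $S\subset\A$ and $\epsilon>0$, the {\rm compression ratio} $\Phi(S,\epsilon)$ is the infimum of the numbers $\varphi\ge0$ with the following property. For every nonempty $B\subset S$ and every distribution $\nu$ on $\Pfam$, there is a random vector $Z\in[0,1]^\A$, jointly distributed with $p\sim\nu$, such that
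\[
\E\|Z-r_p\|_B\le\epsilon\qquad\text{and}\qquad I(p;Z)\le\varphi\max_{a\in B}I_\nu(a).
\]
\end{defn}

The ratio is nondecreasing in $S$. Proposition \ref{prop:design} shows that it is at most $\overline N(S,\epsilon)$, so it is finite. The description length and the information rate are evaluated at the {\it same} $\nu$. A distribution with a great deal to learn therefore does no harm if it also reveals information quickly.

Fix a horizon $T\ge2$. Let $\mathcal N(\epsilon)$ be the least number of vectors in $[0,1]^\A$ such that each $r_p$, $p\in\Pfam$, is within $\epsilon$ of one of them in $\|\cdot\|_\A$. Set
\begin{gather*}
h=\max\big\{1,\ \min\{\log\mathcal N(T^{-2}),\ T\log|\Y|\}\big\},\qquad\ell=\lceil\log_2T\rceil,\\
L=\big\lceil\sqrt{\log(128h)}\,\big\rceil,\qquad\kappa=2^{L+8},\qquad\Lambda=64L^2e^L\ell^4 .
\end{gather*}
We write $x\lesssim y$ if $x\le c\,e^{c\sqrt{\log h}}\ell^4y$. Throughout, $c$ denotes a universal constant that may change from line to line.

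\begin{theorem}\label{thm:main}
Let $\varphi_k(p)=1+\Phi(\A_p(\Delta_k),\Delta_k/\kappa)$ if $|\A_p(\Delta_k)|>1$, and let $\varphi_k(p)=0$ otherwise. For every prior on $\Pfam$,
\[
\Reg\le\Lambda+24\,\E\sum_{k=0}^{\ell-1}\Delta_k\min\{T,\ \Lambda\varphi_k(p^*)\}.
\]
\end{theorem}

A second form of the bound reflects prior knowledge about which actions are likely to be optimal.

\begin{theorem}\label{thm:soft}
Let $S^1,\ldots,S^J$ be disjoint subsets of $\A$, with $J\le T$. Put $q_j=\Prob(A^*\in S^j)$ and $q_0=1-\sum_{j\ge1}q_j$. Then
\[
\Reg\le\Lambda+2q_0T+2\sum_{j=1}^J\sum_{k=0}^{\ell-1}\Delta_k\min\big\{q_jT,\ \Lambda\big(1+\Phi(S^j,\Delta_k/\kappa)\big)\big\}.
\]
\end{theorem}

\subsection{Successive Compression}

The central step shows that adaptively collected data estimate the rewards of all but a few actions. The idea is as follows. Take a target $Z$ that describes $r^*$ approximately. A policy cannot learn about $Z$ quickly for long, so in some period most of its actions reveal little about $Z$. Those actions then reveal little about the averaged model $\E[p^*\mid\F_t,Z]$. That model lies in $\Pfam$, so its rewards have a much shorter description than $Z$. This description becomes the next target. After $L$ steps the target is almost determined by the history.

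\begin{lem}\label{lem:compress}
Let $S\subset\A$, let $\epsilon\ge T^{-2}$, and let $b\in\{1,\ldots,T\}$. Put $\delta=e^L(1+\Phi(S,\epsilon))/b$. Run any policy for $Lb$ periods, with $p^*$ drawn from any distribution on $\Pfam$. Then there are
\begin{itemize}
\item deterministic periods $s_1<\cdots<s_L\le Lb$,
\item sets $D_j\subset\A$ determined by $\F_{s_j}$, with $\pi_{s_j}(D_j)\le\delta$, and
\item an estimate $\hat r\in[0,1]^\A$ determined by $\F_{Lb+1}$,
\end{itemize}
such that $C=S\setminus\bigcup_jD_j$ satisfies $\Prob(\|\hat r-r^*\|_C>\kappa\epsilon/8)\le1/8$.
\end{lem}

\begin{proof}
If $S$ is empty there is nothing to prove. If $\delta\ge1$, take every $D_j=\A$. Otherwise let $\varphi=1+\Phi(S,\epsilon)$. This number has the property in Definition \ref{def:ratio}, and $\varphi<b\le T$.

Set $s_0=1$ and $C_0=S$. We construct periods $s_j$, sets $C_j=C_{j-1}\setminus D_j$ and auxiliary random vectors $Z_j\in[0,1]^\A$ such that
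\begin{equation}\label{eq:invariant}
I(p^*;Z_j\mid\F_{s_j})\le he^{-Lj},\qquad\E\|Z_j-r^*\|_{C_j}\le(2^{j+1}-1)\epsilon .
\end{equation}
The vector $Z_0$ is generated from $p^*$, and $Z_j$ is generated from $(\F_{s_j},Z_{j-1})$, each with fresh randomness. The policy never sees them. Hence, for $s\ge s_j$, the actions and outcomes from period $s$ onward are independent of $Z_j$ given $(p^*,\F_s)$. Also, $A_s$ is independent of $(p^*,Z_j)$ given $\F_s$.

{\it The first target.} If $h\ge\log\mathcal N(T^{-2})$, let $Z_0$ be a point nearest to $r^*$ in a smallest $T^{-2}$-cover. Otherwise $h\ge T\log|\Y|$. In that case apply Definition \ref{def:ratio} with $B=S$ to obtain $Z_0$ with $I(p^*;Z_0)\le\varphi\log|\Y|\le h$. Either way \eqref{eq:invariant} holds for $j=0$.

{\it A period of slow learning.} Suppose that \eqref{eq:invariant} holds for $j-1$. By Facts \ref{f:chain} and \ref{f:dp},
\[
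\sum_{s=s_{j-1}}^{jb}I(Z_{j-1};A_s,Y_s\mid\F_s)=I(Z_{j-1};\F_{jb+1}\mid\F_{s_{j-1}})\le I(Z_{j-1};p^*\mid\F_{s_{j-1}})\le he^{-L(j-1)}.
\]
Choose $s_j\in\{(j-1)b+1,\ldots,jb\}$ whose term is at most $he^{-L(j-1)}/b$. Define
\[
\bar p=\E[p^*\mid\F_{s_j},Z_{j-1}],
\]
which lies in $\Pfam$ by convexity. Let $\nu$ be the conditional law of $\bar p$ given $\F_{s_j}$. Given $\F_{s_j}$ and $Z_{j-1}$, an outcome of action $a$ has law $\bar p_a$. So, given the realized history, the mutual information between that outcome and $Z_{j-1}$ is $I_\nu(a)$. Writing $\iota=\sum_a\pi_{s_j}(a)I_\nu(a)$, we obtain
\[
\E[\iota]=I(Z_{j-1};A_{s_j},Y_{s_j}\mid\F_{s_j})\le he^{-L(j-1)}/b .
\]
Let $D_j=\{a:I_\nu(a)>\iota/\delta\}$. Markov's inequality gives $\pi_{s_j}(D_j)\le\delta$.

{\it The next target.} If $C_j$ is empty, put $Z_j=0$. Otherwise apply Definition \ref{def:ratio} to $C_j$ and $\nu$, and draw $Z_j$ from the resulting conditional law given $\bar p$. For each history, the expected error $\|Z_j-r_{\bar p}\|_{C_j}$ is at most $\epsilon$. The mutual information between $\bar p$ and $Z_j$ is at most $\varphi\iota/\delta$, because $C_j$ avoids $D_j$. By data processing,
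\[
I(p^*;Z_j\mid\F_{s_j})\le I(\bar p;Z_j\mid\F_{s_j})\le\frac{\varphi}{\delta b}\,he^{-L(j-1)}=he^{-Lj}.
\]
For the error, note that $r_{\bar p}-Z_{j-1}=\E[r^*-Z_{j-1}\mid\F_{s_j},Z_{j-1}]$ and that $C_{j-1}$ is determined by $\F_{s_j}$. Jensen's inequality gives $\E\|r_{\bar p}-Z_{j-1}\|_{C_{j-1}}\le(2^j-1)\epsilon$. Passing from $Z_j$ to $r^*$ through $r_{\bar p}$ and $Z_{j-1}$,
\[
\E\|Z_j-r^*\|_{C_j}\le\epsilon+2(2^j-1)\epsilon=(2^{j+1}-1)\epsilon .
\]
This proves \eqref{eq:invariant} for $j$.

{\it The estimate.} We have $C=C_L$ and $\kappa/8=16\cdot2^{L+1}$. By Markov's inequality, $\|Z_L-r^*\|_C>\kappa\epsilon/8$ with probability at most $1/16$. By Fact \ref{f:dp},
\[
I(p^*;Z_L\mid\F_{Lb+1})\le I(p^*;Z_L\mid\F_{s_L})\le he^{-L^2}\le1/128 .
\]
Draw $Z'$ from the law of $Z_L$ given $\F_{Lb+1}$, independently of $p^*$. By Fact \ref{f:pinsker}, $\|Z'-r^*\|_C>\kappa\epsilon/8$ with probability at most $1/16+1/16$. For each history, some fixed value of $Z'$ has conditional failure probability no greater than the average. Let $\hat r$ be that value.
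\end{proof}

\subsection{Estimation Along the Path of Thompson Sampling}

Lemma \ref{lem:compress} holds for every distribution of $p^*$, whether or not the policy was built for it. This lets us reduce the failure probability by reweighting.

\begin{lem}\label{lem:boost}
Let $\epsilon\ge T^{-2}$ and $b\in\{1,\ldots,T\}$. Run Thompson sampling, and let $S\subset\A$ be determined by $\F_u$. There are a set $C\subset S$ and an estimate $\hat r\in[0,1]^\A$, both determined by $\F_{u+4\ell Lb}$, such that
\[
\Prob(A^*\in S\setminus C\mid\F_u)\le\frac{4\ell Le^L(1+\Phi(S,\epsilon))}{b},\qquad
\Prob\big(\|\hat r-r^*\|_C>\kappa\epsilon/8\mid\F_u\big)\le T^{-2}.
\]
\end{lem}

\begin{proof}
Condition on $\F_u$, and divide the next $4\ell Lb$ periods into $M=4\ell$ runs of length $Lb$. Run $i$ will produce a set $C^i$ and an estimate $\hat r^i$. Let $X_i$ be the indicator of $\|\hat r^i-r^*\|_{C^i}>\kappa\epsilon/8$, and let $W_i=4^{X_1+\cdots+X_i}$, with $W_0=1$. The weight $W_i$ is a function of $p^*$ and the history through run $i$.

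Let $\F$ be the history at the start of run $i$. Apply Lemma \ref{lem:compress} to the continuation of Thompson sampling and to the distribution on $\Pfam$ proportional to
\[
W_{i-1}(p,\F)\,\Prob(p^*\in dp\mid\F).
\]
This distribution is used only to select $C^i$ and $\hat r^i$ as functions of the history. The algorithm keeps using the true posterior. Given $p^*$ and $\F$, the law of the run is the same under both distributions, so the lemma gives $\E[W_{i-1}X_i\mid\F]\le\E[W_{i-1}\mid\F]/8$. Since $W_i=W_{i-1}(1+3X_i)$, it follows that $\E W_M\le(11/8)^M$. Hence
\[
\Prob\Big(\sum_iX_i\ge M/2\Big)\le2^{-M}\E W_M\le(11/16)^M\le2^{-M/2}\le T^{-2}.
\]
Let $C=\bigcap_iC^i$, and let $\hat r$ be a coordinatewise median of the $\hat r^i$. If fewer than half of the runs fail, then $\|\hat r-r^*\|_C\le\kappa\epsilon/8$.

The set $S\setminus C$ is covered by the $ML$ sets $D_j$ from the runs. The period of each such set is known at the start of its run. The set is determined by the history before that period, and the algorithm plays it with probability at most $\delta$. By Fact \ref{f:match}, it contains $A^*$ with probability at most $\delta$. A union bound completes the proof.
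\end{proof}

\subsection{Proofs of the Theorems}

Both proofs start in the same way. Since $L\ge3$, we have $\Lambda\ge\kappa$. If $\kappa>T$, both bounds are therefore trivial. So assume $\kappa\le T$, which gives $\epsilon_k:=\Delta_k/\kappa\ge T^{-2}$ for $k<\ell$.

The first $4\ell^2L$ periods contribute at most $4\ell^2L$ to regret. For each later period $t\le T$ we make a separate construction, with
\[
b=\left\lfloor\frac{t-1}{4\ell^2L}\right\rfloor\ge\frac{t}{8\ell^2L}.
\]
Then $\ell$ consecutive applications of Lemma \ref{lem:boost} fit before period $t$, and the first bound of that lemma is at most
\begin{equation}\label{eq:drop}
\frac{\Lambda\,(1+\Phi(S,\epsilon))}{2\ell t}.
\end{equation}
We also use that $\sum_{t\le T}1/t\le2\ell$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t$ as above. We run an elimination procedure on the data that Thompson sampling collects. Let $S_0=\A$, and for $k=0,\ldots,\ell-1$ let phase $k$ consist of the next $4\ell Lb$ periods. If $|S_k|\le1$, put $S_{k+1}=C_k=S_k$. Otherwise apply Lemma \ref{lem:boost} to $S_k$ and $\epsilon_k$ to obtain $C_k$ and $\hat r_k$, and put
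\[
S_{k+1}=\Big\{a\in C_k:\ \hat r_k(a)\ge\max_{a'\in C_k}\hat r_k(a')-\Delta_k/4\Big\}.
\]
These sets are nested and are determined by $\F_t$.

Let $\mathcal G$ be the event that every estimate satisfies $\|\hat r_k-r^*\|_{C_k}\le\Delta_k/8$. Then $\Prob(\mathcal G^c)\le\ell T^{-2}\le1/T$. Suppose that $\mathcal G$ holds and $A^*\in C_k$. Then $A^*\in S_{k+1}$, and every action in $S_{k+1}$ is within $\Delta_k/4+2\Delta_k/8=\Delta_{k+1}$ of optimal. Thus, on $\mathcal G$, for all $k\le\ell$,
\begin{equation}\label{eq:inside}
A^*\in S_k\quad\Longrightarrow\quad S_k\subset\A_{p^*}(\Delta_k).
\end{equation}

We next bound $u_k=\Prob(A^*\notin S_k)$. Let $x_k$ be the posterior probability of $\{A^*\in S_k\}$ at the start of phase $k$. Let $\beta_k=0$ if $|S_k|\le1$. Otherwise let $\beta_k$ be the smaller of $1$ and the value of \eqref{eq:drop} at $(S_k,\epsilon_k)$. Given the history at the start of the phase, the probability that $A^*\in S_k\setminus C_k$ is at most
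\[
\min\{x_k,\beta_k\}\le\frac{1-x_k}{3}+4x_k\beta_k .
\]
The inequality follows by treating $x_k\le1/4$ and $x_k>1/4$ separately. Define
\[
\gamma_k=\E\min\left\{1,\ \frac{\Lambda\varphi_k(p^*)}{2\ell t}\right\}.
\]
By \eqref{eq:inside} and the monotonicity of $\Phi$, we have $\E[x_k\beta_k]=\E[\mathbf 1\{A^*\in S_k\}\beta_k]\le\gamma_k+1/T$. If $A^*\notin S_{k+1}$, then $A^*\notin S_k$, or $A^*\in S_k\setminus C_k$, or $\mathcal G$ fails. Therefore
\[
u_{k+1}\le\tfrac43u_k+4\gamma_k+5/T,\qquad u_0=0 .
\]
Unrolling this recursion, and using $\sum_{k\ge j}\Delta_k(4/3)^{k-j}\le3\Delta_j$, gives
\[
\sum_{k<\ell}\Delta_ku_{k+1}\le12\sum_{k<\ell}\Delta_k\gamma_k+30/T .
\]

Let $K$ be the largest $k\le\ell$ such that $S_k$ contains both $A^*$ and $A_t$. On $\mathcal G$, \eqref{eq:inside} gives $r^*(A^*)-r^*(A_t)\le\Delta_K$. By Fact \ref{f:match}, $\Prob(A_t\notin S_{k+1})=u_{k+1}$, so $\Prob(K=k)\le2u_{k+1}$ for $k<\ell$. Since $\Delta_\ell\le1/T$,
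\[
\E[r^*(A^*)-r^*(A_t)]\le\frac2T+2\sum_{k<\ell}\Delta_ku_{k+1}\le24\sum_{k<\ell}\Delta_k\gamma_k+\frac{62}{T}.
\]
Finally, sum over $t$. We have $\sum_{t\le T}\min\{1,y/(2\ell t)\}\le\min\{T,y\}$ for $y\ge0$, and $4\ell^2L+62\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
Fix $t$ as above. For each $j\le J$ and $k<\ell$, apply Lemma \ref{lem:boost} with $u=1$ to $S^j$ and $\epsilon_k$, obtaining $C_{jk}$ and $\hat r_{jk}$. Outside an event of probability $J\ell T^{-2}\le\ell/T$, every $\hat r_{jk}$ is accurate to $\Delta_k/8$ on $C_{jk}$.

For $a\in S^j$, let $k(a)$ be the least $k$ with $a\notin C_{jk}$, or $\ell$ if there is none. For all other actions let $k(a)=0$. Put $\hat r(a)=\hat r_{j,k(a)-1}(a)$ if $k(a)\ge1$, and $\hat r(a)=0$ otherwise. Outside the exceptional event, $|\hat r(a)-r^*(a)|\le\Delta_{k(a)}$ for every $a$.

Both $\hat r$ and $k(\cdot)$ are determined by $\F_t$. Using Fact \ref{f:match} twice, as in \citet{russo2014},
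\[
\E[r^*(A^*)-r^*(A_t)]=\E[(r^*-\hat r)(A^*)]+\E[(\hat r-r^*)(A_t)]\le2\,\E\Delta_{k(A^*)}+2\ell/T .
\]
By \eqref{eq:drop},
\[
\E\Delta_{k(A^*)}\le q_0+\frac1T+\sum_{j\le J}\sum_{k<\ell}\Delta_k\min\left\{q_j,\ \frac{\Lambda(1+\Phi(S^j,\epsilon_k))}{2\ell t}\right\}.
\]
Sum over $t$, and use $4\ell^2L+2\ell+2\le\Lambda$.
\end{proof}

\section{Bounding the Compression Ratio}

We give two general bounds on the compression ratio and then treat linear and semi-bandit feedback. We repeatedly use the elementary inequality
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\min\{x\Delta_k,\ y/\Delta_k\}\le4\sqrt{xy}\qquad(x,y\ge0).
\end{equation}

\subsection{Fixed Designs}

The first bound turns Theorem \ref{thm:main} into \eqref{eq:preview}.

\begin{proposition}\label{prop:design}
For all $S\subset\A$ and $\epsilon>0$, $\Phi(S,\epsilon)\le\overline N(S,\epsilon)$.
\end{proposition}

\begin{proof}
Fix $B\subset S$ and $\nu$, and take a design $a_1,\ldots,a_n\in B$ satisfying \eqref{eq:design} with $n=N(B,\epsilon)$. Draw $p\sim\nu$ and, given $p$, independent outcomes $X_i\sim p_{a_i}$. Let $Z$ be the resulting estimate, clipped to $[0,1]$. Then $\E\|Z-r_p\|_B\le\epsilon$. By Facts \ref{f:dp} and \ref{f:sub},
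\[
I(p;Z)\le I(p;X_1,\ldots,X_n)\le\sum_iI_\nu(a_i)\le n\max_{a\in B}I_\nu(a).\qedhere
\]
\end{proof}

With no structure at all, sampling each action equally often gives $N(B,\epsilon)\le|B|\lceil\log(2|B|)/(2\epsilon^2)\rceil$, by Hoeffding's lemma and the sub-Gaussian maximal inequality.

\subsection{Relation to the Information Ratio and to Entropy}

The compression ratio is never larger than the product of a two-sided information ratio and a metric entropy, divided by $\epsilon^2$.

\begin{proposition}\label{prop:product}
Suppose that for every $\nu$, and every random action $\tilde A$ jointly distributed with $p\sim\nu$,
\[
\big(\E|r_p(\tilde A)-\bar r(\tilde A)|\big)^2\le\Gamma\sum_a\Prob(\tilde A=a)I_\nu(a),\qquad\text{where }\bar r=\E\,r_p .
\]
Then $\Phi(S,\epsilon)\le\Gamma\epsilon^{-2}\log\mathcal N(\epsilon)$.
\end{proposition}

\begin{proof}
If $\E\|r_p-\bar r\|_B\le\epsilon$, take $Z=\bar r$. Otherwise let $\tilde A$ maximize $|r_p-\bar r|$ over $B$. The hypothesis gives $\max_{a\in B}I_\nu(a)\ge\epsilon^2/\Gamma$. Now take $Z$ to be a point nearest to $r_p$ in a smallest $\epsilon$-cover, so that $I(p;Z)\le\log\mathcal N(\epsilon)$.
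\end{proof}

Theorem \ref{thm:soft} also recovers the dependence on $H(A^*)$ found by \citet{russo2016}, up to the factors hidden by $\lesssim$ and with $1+H(A^*)$ in place of $H(A^*)$.

\begin{cor}\label{cor:entropy}
Suppose that $\Gamma\ge1$ and $\Phi(S,\epsilon)\le\Gamma\epsilon^{-2}\log(2|S|)$ for all nonempty $S$ and all $\epsilon\le1$. Then $\Reg\lesssim\sqrt{\Gamma(1+H(A^*))T}$.
\end{cor}

\begin{proof}
Let $g(a)=1-\log\Prob(A^*=a)$ and $\bar H=\E g(A^*)=1+H(A^*)$. Take $S^j=\{a:2^{j-1}\le g(a)<2^j\}$ for $1\le j\le\ell$, omitting empty sets. Then $\log(2|S^j|)\le2^j$ and $\sum_j2^jq_j\le2\bar H$. Markov's inequality gives $q_0T\le\min\{T,\bar H\}\le\sqrt{\bar HT}$. By \eqref{eq:sum}, the inner sum for $S^j$ in Theorem \ref{thm:soft} is at most $4\kappa\sqrt{2\Lambda\Gamma2^jq_jT}$. By Cauchy--Schwarz, these terms total at most $8\kappa\sqrt{\ell\Lambda\Gamma\bar HT}$.
\end{proof}

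\subsection{Linear Bandits and Gaussian Width}

Suppose that $\A\subset\mathbb R^d$ and that each $p\in\Pfam$ has $r_p(a)=a^\top\theta_p$ for some $\theta_p$. The vectors $r_p$ lie in the unit ball of a normed space of dimension at most $d$, so $h\le d\log(3T^2)$.

For a distribution $\lambda$ with full support on $B$, let $\Sigma_\lambda=\sum_a\lambda_aaa^\top$, and let $G_\lambda$ be centered Gaussian with covariance equal to the pseudoinverse $\Sigma_\lambda^+$. Define
\[
w(B)=\inf_\lambda\E\max_{a\in B}|a^\top G_\lambda|,\qquad\overline w(S)=\max_{B\subset S}w(B).
\]
To turn $\lambda$ into a short list of actions, we use the following result of \citet{batson2012}.

\begin{fact}\label{f:bss}
If $M=\sum_iv_iv_i^\top$ has rank $\rho$, then there are weights $s_i\ge0$, at most $4\rho$ of them nonzero, with $M\preceq\sum_is_iv_iv_i^\top\preceq9M$.
\end{fact}

\begin{proposition}\label{prop:linear}
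For $\epsilon\le1$, $N(B,\epsilon)\le c\,w(B)^2/\epsilon^2$. Consequently, for every prior,
\[
\Reg\lesssim1+\E\sum_{\substack{k<\ell\\|\A_{p^*}(\Delta_k)|>1}}\min\left\{T\Delta_k,\ \frac{\overline w(\A_{p^*}(\Delta_k))^2}{\Delta_k}\right\}\le1+4\,\overline w(\A)\sqrt T .
\]
\end{proposition}

\begin{proof}
Let $d_B$ be the dimension of the span of $B$. The case $d_B=0$ is trivial. Since $\sum_a\lambda_aa^\top\Sigma_\lambda^+a=d_B$, some $a^\top G_\lambda$ has variance at least $d_B$. Thus $w(B)^2\ge2d_B/\pi$.

Choose $\lambda$ with $\E\max_{a\in B}|a^\top G_\lambda|\le2w(B)$. Apply Fact \ref{f:bss} to the vectors $\sqrt{\lambda_a}\,(a,1)$, and put $\lambda'_a=s_a\lambda_a$. At most $4(d_B+1)$ of these weights are nonzero. They sum to at most $9$, and $\Sigma_{\lambda'}\succeq\Sigma_\lambda$. Play each $a$ exactly $\lceil n\lambda'_a\rceil$ times. This takes at most $9n+4(d_B+1)$ periods and gives a design matrix $V\succeq n\Sigma_\lambda$ with the same range.

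The least-squares error at $a\in B$ is $a^\top V^+\sum_ia_i\xi_i$, where the $\xi_i$ are independent, centered and bounded by one. Each $\xi_i$ can be represented as a conditional mean of a uniform random sign. A uniform sign is in turn a conditional mean of $\sqrt{\pi/2}$ times a standard Gaussian. By Jensen's inequality, the expected maximal error is at most $\sqrt{\pi/2}\,\E\max_{a\in B}|a^\top G|$, where $G$ is centered Gaussian with covariance $V^+\preceq\Sigma_\lambda^+/n$. Adding independent Gaussian noise can only increase this expectation, so the error is at most $\sqrt{2\pi/n}\,w(B)$. Take $n=\lceil2\pi w(B)^2/\epsilon^2\rceil$.

The regret bound follows from Theorem \ref{thm:main}, Proposition \ref{prop:design} and \eqref{eq:sum}. Here we use that $\overline w(S)^2\ge2/\pi$ whenever $|S|>1$.
\end{proof}

By the theorem of \citet{kiefer1960}, some design spanning $B$ has $a^\top\Sigma_\lambda^+a\le d_B$ for all $a\in B$. Hence $w(B)^2\le d_B\min\{2\log(2|B|),\ d_B\}$. Up to the hidden factors, Proposition \ref{prop:linear} and Corollary \ref{cor:entropy} therefore contain the $d\sqrt T$ bound of \citet{dong2018} and the bound $\sqrt{d(1+H(A^*))T}$. The next result, proved in Appendix \ref{sec:paths}, shows that the width can be much smaller.

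\begin{proposition}\label{prop:paths}
Suppose that an action selects one of $n_l\ge2$ options in each of $m$ legs, and is represented by its indicator vector in $\mathbb R^d$, where $d=\sum_ln_l$. Then $\overline w(\A)\le c\sqrt{\log d}\,\sum_l\sqrt{n_l}$. Consequently, for every prior,
\[
\Reg\lesssim\sqrt{\log d}\ \sum_{l=1}^m\sqrt{n_lT}.
\]
\end{proposition}

Rates of this form are known for an algorithm built for path problems \citep{maiti2025}. Take $n_1=m^2$ and $n_l=2$ for $l>1$. Our bound is then $m^{1+o(1)}\sqrt T\,{\rm polylog}(T)$, while $\sqrt{dT\log|\A|}$ is of order $m^{3/2}\sqrt T$ and $d\sqrt T$ is of order $m^2\sqrt T$. The first leg alone is a bandit with $m^2$ arms. So for $T\ge m^2$ there is a prior under which every policy has regret of order at least $m\sqrt T$ \citep{auer2002}.

\subsection{Combinatorial Actions and Semi-Bandit Feedback}

Now let each action be a set of at most $m$ out of $d$ items. In each period a vector $\theta\in[0,1]^d$ is drawn from an unknown distribution on a fixed finite set. Action $a$ reveals $(\theta_i:i\in a)$ and earns $m^{-1}\sum_{i\in a}\theta_i$. The coordinates may be dependent, both given the model and under the prior. Mean rewards are linear, so again $h\le d\log(3T^2)$.

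\begin{proposition}\label{prop:semi}
Let $d_k(p)$ be the number of items used by actions in $\A_p(\Delta_k)$, or zero if that set has one element. For every prior,
\[
\Reg\lesssim d+\E\sum_{k<\ell}\min\left\{T\Delta_k,\ \frac{d_k(p^*)\log(2d)}{m\Delta_k}\right\}\le d+4\sqrt{\frac{dT\log(2d)}{m}} .
\]
\end{proposition}

\begin{proof}
Fix $B$ and let $U$ be the set of items it uses. For a distribution $\lambda$ on $B$, let $\lambda(i)$ be the probability that item $i$ is selected. Choose $\lambda$ to maximize $\sum_{i\in U}\log\lambda(i)$. The first-order condition is $\sum_{i\in a}1/\lambda(i)\le|U|$ for all $a\in B$. By Carath\'eodory's theorem, we may assume that $\lambda$ has at most $|U|+1$ atoms.

Play each $a$ exactly $\lceil n\lambda_a\rceil$ times, so that item $i$ is seen $n_i\ge n\lambda(i)$ times. Let $\hat\theta_i$ be its sample mean. Hoeffding's lemma gives $\E\max_i\sqrt{n_i}\,|\hat\theta_i-\E\theta_i|\le\sqrt{\log(2d)/2}$. Cauchy--Schwarz gives $\sum_{i\in a}n_i^{-1/2}\le\sqrt{m|U|/n}$ for all $a\in B$. Therefore
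\[
N(B,\epsilon)\le\frac{|U|\log(2d)}{2m\epsilon^2}+|U|+2 .
\]
Apply Theorem \ref{thm:main}, Proposition \ref{prop:design} and \eqref{eq:sum}.
\end{proof}

The worst-case rate here is known. \citet{russo2016} obtained it for independent coordinates, and \citet{bubeck2020} removed that assumption by introducing a new entropy. In our analysis both this rate and its gap-dependent refinement follow from a calculation with sample means.

\section{Conclusion}

For convex families, the regret of Thompson sampling under any prior is controlled by how well fixed experiments estimate rewards on sets of near-optimal actions. The size of the family matters only through subpolynomial factors. Results from fixed-design estimation can therefore be applied directly to Thompson sampling.

Two questions remain open. First, we do not know whether the factor $e^{O(\sqrt{\log h})}$ is necessary. It arises because the error doubles at each compression step. Second, we have not proved a matching lower bound for Thompson sampling on a general family, and adaptive sampling may allow it to do better than any fixed design.

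\appendix

\section{Proof of Proposition \ref{prop:paths}}\label{sec:paths}

Order the legs so that $n_1\ge\cdots\ge n_m$, and fix $B\subset\A$. For $1\le i\le\lfloor\log_2m\rfloor+1$, let $V_i$ be the space of functions on $B$ that are linear in the coordinates of the legs $l<2^i$. Put $V_0=\{0\}$ and $\bar n_i=n_{2^{i-1}}$. Then $\dim V_i-\dim V_{i-1}\le2^{i-1}\bar n_i$. Since the $n_l$ are nonincreasing,
\[
Q:=\sum_i2^{i-1}\sqrt{\bar n_i}\le2\sum_l\sqrt{n_l}.
\]

For a design $\lambda$ with full support, let $(f_{iu})_u$ be an orthonormal basis of the orthogonal complement of $V_{i-1}$ in $V_i$, with respect to $L^2(\lambda)$. The process $a\mapsto a^\top G_\lambda$ has the law of $\sum_iX_i$, where $X_i=\sum_ug_{iu}f_{iu}$ and the $g_{iu}$ are independent standard Gaussians.

Let $v_i(a)=\sum_uf_{iu}(a)^2$ be the variance of $X_i(a)$, and let $\xi_i=\max_a|X_i(a)|/\sqrt{v_i(a)}$, with $0/0=0$. The variable $X_i(a)$ depends only on the legs $l<2^i$ of $a$. So $\xi_i$ is the largest absolute value among at most $d^{2^i}$ standard Gaussians, and $\E\xi_i^2\le c\,2^i\log d$.

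It remains to choose $\lambda$. Fix nested bases of the spaces $V_i$, and let $M_i(\lambda)$ be their Gram matrices in $L^2(\lambda)$, with $\det M_0=1$. The partial derivative of $\log\det M_i$ with respect to $\lambda_a$ is $v_1(a)+\cdots+v_i(a)$. For $\eta>0$, maximize
\[
\sum_i\bar n_i^{-1/2}\log\frac{\det M_i(\lambda)}{\det M_{i-1}(\lambda)}+\eta\sum_{a\in B}\log\lambda_a
\]
over designs with full support. Each ratio is the determinant of a Schur complement and is bounded above, so a maximizer exists. At the maximizer, $\sum_i\bar n_i^{-1/2}v_i(a)+\eta/\lambda_a$ does not depend on $a$. Averaging under $\lambda$, and using $\sum_a\lambda_av_i(a)=\dim V_i-\dim V_{i-1}$, shows that this common value is at most $Q+\eta|B|$. By Cauchy--Schwarz,
\[
\E\max_{a\in B}\Big|\sum_iX_i(a)\Big|\le\sqrt{Q+\eta|B|}\ \Big(\sum_i\bar n_i^{1/2}\,\E\xi_i^2\Big)^{1/2}\le\sqrt{Q+\eta|B|}\ \sqrt{c\,Q\log d}.
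\]
Let $\eta\to0$. The regret bound follows from Proposition \ref{prop:linear}.\qed

\section{The Role of the Hypotheses}\label{sec:examples}

In each example below, Thompson sampling has regret linear in $T$, while the indicated variant of \eqref{eq:preview} would give $T^{o(1)}$.

\paragraph{Convexity.}
Let $\A=\mathbb Z_K$ with $K=2T$. A model consists of a target $z$ and a key $k_a$ for each action, all in $\mathbb Z_K$. Action $a$ earns $\mathbf 1\{a=z\}$ and also reveals $(\sigma,\,k_a+\sigma z)$, where $\sigma$ is a fresh fair bit. This family is not convex. Playing one action $n$ times identifies $z$ except with probability $2^{1-n}$, so $\overline N(\A,\epsilon)=O(\log(2/\epsilon))$.

Under the uniform prior, a single play of an action reveals only whether it equals $z$. Thompson sampling therefore tries new actions uniformly until it finds $z$. Its regret is $\sum_{t\le T}(1-t/K)\ge T/2$.

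\paragraph{The maximum over subsets.}
This is the revealing-action example of \citet{russo2018}. In each period, $z\in\{1,\ldots,K\}$ is drawn from an unknown distribution, where $K=2T$. Action $a\ge1$ earns and reveals $\mathbf 1\{a=z\}$. Action $0$ earns nothing and reveals $z$. The family is convex, and playing action $0$ gives $N(\A,\epsilon)\le\lceil\epsilon^{-2}\rceil$.

Take the uniform prior on point masses. Then $\A_{p^*}(\Delta_k)$ is a singleton for $k\ge1$. Thompson sampling never plays action $0$, and its regret is at least $T/2$ as before.

\paragraph{Estimation rather than optimization.}
Let $K=4^T$, and fix prices $1-1/T\le c_1<\cdots<c_K\le1$. In each period, $z\in\{1,\ldots,K\}$ is drawn from an unknown distribution, and action $a$ earns and reveals $c_a\mathbf 1\{z\ge a\}$. The family is convex and $h=O(T^2)$. In every set of actions, the cheapest is within $1/T$ of the best, so a good action can be named without any data.

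Take the uniform prior on point masses, so that $A^*=z$. The posterior is uniform on an interval, whose size we call $n_t$. Each outcome carries at most one bit, so $\E\log n_t\ge\log K-T\log2=\frac12\log K$ for $t\le T$. Thus $n_t\ge2$ with probability at least $1/2$. In that case Thompson sampling picks a price above $c_z$ with probability $(n_t-1)/(2n_t)\ge1/4$, and it then loses at least $1/2$. Its regret is at least $T/16$.

\end{document}
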